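\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof That RoPE Attention Gradients\\ Take Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotary Position Embedding (RoPE) makes each attention score depend on the offset between two tokens. Cao, Huo, Liang, Shi and Song stated that, for $n$ tokens with bounded entries, the gradient of the general RoPE attention loss can be approximated to error $1/\poly(n)$ in time $n^{1+o(1)}$. Their argument invokes a fast forward algorithm and then builds five successive low-rank approximations. We give a short, self-contained proof of the full theorem. Each coordinate of the gradient is an explicit expression in softmax averages, and a single routine computes all these averages using the Taylor series of the exponential. The only outside result we need is fast convolution. The proof also covers dense position matrices of bounded spectral norm. It avoids low-rank approximation of the attention matrix, which we show to be impossible in the generality of the theorem.
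\end{abstract}

\section{Introduction}\label{sec:intro}

Evaluating a Transformer attention layer~\cite{vsp17} on $n$ tokens directly takes quadratic time, and so does evaluating its gradient. Suppose that the dimension is $d=O(\log n)$ and the entries are bounded by $B=o(\sqrt{\log n})$. Alman and Song showed that both tasks can then be done to inverse polynomial accuracy in time $n^{1+o(1)}$~\cite{as23,as24}. They later obtained the same running time for the forward computation of a general form of RoPE attention~\cite{rope24,as25}.

The corresponding statement for the RoPE gradient is the main theorem of Cao, Huo, Liang, Shi and Song~\cite[Theorem 5.7]{chl24}. Theirs is the only argument for it that we know. It writes the gradient as the product of a $d^4\times n^2$ matrix and a vectorized $n\times n$ matrix, and approximates the latter through five lemmas. The first of these appeals to the forward theorem of~\cite{as25}, which in turn uses the optimal polynomials of~\cite{aa22}. This leads us to ask:
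\begin{center}
{\it How much of this machinery does the RoPE gradient need?}
\end{center}

It needs only the quotient rule, the Taylor series of $e^z$, and fast convolution. We use no lemma of~\cite{chl24} and do not assume the forward theorem, which is a special case of our Lemma~\ref{lem:avg}. The paper makes three contributions.
\begin{itemize}
\item We express each gradient coordinate through softmax averages of a single type (Lemma~\ref{lem:grad}), so that one approximation lemma replaces five.
\item We prove that lemma directly and obtain the full theorem, with a deterministic algorithm whose cost is counted in bit operations (Theorem~\ref{thm:main}). Sparsity of the position matrices serves only to bound the scores (Remark~\ref{rem:dense}).
\item We show that the first low-rank lemma of~\cite{chl24} fails on an admissible input (Proposition~\ref{prop:rank}). Our proof therefore also closes a gap in the earlier one.
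\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the ideas we build on, and Section~\ref{sec:preli} states the problem. The proof occupies Sections~\ref{sec:grad} and~\ref{sec:fast}. Section~\ref{sec:rank} contains the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Rotary Position Embedding.}
RoPE is due to Su et al.~\cite{rope24}. The general version studied here, with an arbitrary sparse matrix for each offset, comes from Alman and Song~\cite{as25}, whose method is the closest to ours. They approximate the attention matrix by a sum of $n^{o(1)}$ rescaled Toeplitz matrices and apply the Fast Fourier Transform (FFT) to each. Lemma~\ref{lem:avg} rests on their idea. We get the decomposition from one expansion in query and key monomials, and we allow an extra weight depending on the offset. That weight is what makes the lemma sufficient for the gradient.

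\paragraph{Fast Attention Computation.}
Replacing the exponential by a polynomial with small relative error, and carrying that error through the normalization, follows~\cite{as23}. Truncated series are classical in kernel summation~\cite{gs91}, and Taylor monomials are used for attention in, for example,~\cite{hk26}. Luo et al.~\cite{llc21} combined feature expansions with the FFT to handle an additive relative position bias.

\paragraph{Gradient Approximation.}
The chain of approximations in~\cite{chl24} is modeled on the one for ordinary attention in~\cite{as24}. Gupta, Huang, Saha, Xu and Ye~\cite[Theorem 4.3]{ghs25} reduced the ordinary attention gradient to $O(d)$ forward computations, and our Lemma~\ref{lem:grad} is in the same spirit. For RoPE, differentiation produces a factor depending on the offset $i-j$, which in general cannot be put into a value matrix. We put it into the convolution kernel. That the derivative of a softmax average is a covariance is a standard fact about exponential families~\cite{wj08}.

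\section{Preliminaries on RoPE Attention}\label{sec:preli}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} defines the gradient problem, and Section~\ref{sec:conv} records the one tool we import.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and ${\bf 1}_n$ for the all-ones vector. The $i$-th row of a matrix $M$ is $M_i$, its largest absolute entry is $\|M\|_\infty$, and $\circ$ is the entrywise product. For $\xi\in\R^d$ and $\alpha\in\mathbb{Z}_{\ge0}^d$, put $\xi^\alpha=\prod_a\xi_a^{\alpha_a}$ and $|\alpha|=\sum_a\alpha_a$. Logarithms are natural, and $n$ is sufficiently large.

A number is \emph{short} if it is written in binary fixed-point notation with $O(\log n)$ bits. In particular, its magnitude is at most $\poly(n)$. Running times count bit operations.

\subsection{Problem Definition}\label{sec:problem}

The following is the problem of~\cite[Definitions 3.2 and 3.3]{chl24}, with the Kronecker products written in coordinates.

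\begin{definition}[RoPE attention loss]\label{def:loss}
Let $A_1,A_2,A_3,E\in\R^{n\times d}$ and $Y\in\R^{d\times d}$, and let $W_t\in\R^{d\times d}$ for each integer $t$ with $|t|<n$. For $\X\in\R^{d^2\times d^2}$ and $i,j\in[n]$, define
\begin{align}\label{eq:score}
Z_{i,j}:=\frac1d\sum_{p,q,a,b\in[d]}(A_1)_{i,p}\,(A_2)_{j,q}\,\X_{(p,q),(a,b)}\,(W_{i-j})_{a,b},
\qquad A_{i,j}:=\exp(Z_{i,j}).
\end{align}
With $D:=\diag(A{\bf 1}_n)$ and $V:=A_3Y$, the loss is $\Loss(\X):=\frac12\|D^{-1}AV-E\|_F^2$.
\end{definition}

\begin{definition}[Gradient problem, $\mathsf{ARAttLGC}(n,d,B,\epsilon)$]\label{def:problem}
The input consists of $A_1,A_2,A_3,E,Y$, the matrices $W_t$, and $X_1,X_2\in\R^{d\times d}$, all with short entries. Put $Q:=A_1X_1$ and $K:=A_2X_2$. We are promised that
\begin{itemize}
\item $\|Q\|_\infty,\|K\|_\infty,\|V\|_\infty\le B$;
\item $\|W_t\|_\infty\le1$ for all $t$, and all the $W_t$ are supported on a common set $S\subseteq[d]\times[d]$ of size $O(d)$.
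\end{itemize}
The task is to output $\wt g\in\R^{d^4}$ with $\|\wt g-g\|_\infty\le\epsilon$, where $g$ is the gradient of $\Loss$ with respect to all $d^4$ entries of $\X$, evaluated at $\X=X_1\otimes X_2$.
\end{definition}

At this point $\X_{(p,q),(a,b)}=(X_1)_{p,a}(X_2)_{q,b}$, and hence
\begin{align}\label{eq:bound}
Z_{i,j}=Q_iW_{i-j}K_j^\top/d,\qquad |Z_{i,j}|\le R:=1+|S|B^2/d.
\end{align}

\subsection{Fast Convolution}\label{sec:conv}

\begin{fact}[{\cite{ss71}; see \cite[Chapter 8]{gg13}}]\label{fac:conv}
Given integers $(w_t)_{|t|<n}$ and $(v_j)_{j\in[n]}$ of at most $\ell$ bits each, the $n$ sums $\sum_{j=1}^n w_{i-j}v_j$, for $i\in[n]$, can be computed exactly and deterministically in time $n\cdot\poly(\ell,\log n)$.
\end{fact}

This is fast multiplication of integer polynomials: the $i$-th sum is the coefficient of $z^{n+i}$ in $(\sum_t w_tz^{n+t})(\sum_j v_jz^j)$.

\section{The Gradient in Closed Form}\label{sec:grad}

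This section writes the gradient in terms of one operation.

\begin{definition}[Softmax average]\label{def:avg}
For $F\in\R^{n\times n}$ and $i\in[n]$, let
\begin{align*}
\avg{F}_i:=\frac{\sum_jA_{i,j}F_{i,j}}{\sum_jA_{i,j}}.
\end{align*}
\end{definition}

\begin{lemma}[Gradient from averages]\label{lem:grad}
Fix $p,q,a,b\in[d]$, and let $\partial$ denote the derivative with respect to $\X_{(p,q),(a,b)}$. Define $n\times n$ matrices $H$ and $V^{(1)},\dots,V^{(d)}$ by
\begin{align*}
H_{i,j}:=(A_1)_{i,p}\,(W_{i-j})_{a,b}\,(A_2)_{j,q},\qquad V^{(k)}_{i,j}:=V_{j,k}.
\end{align*}
Then
\begin{align}\label{eq:grad}
\partial\Loss=\frac1d\sum_{i=1}^n\sum_{k=1}^d
\big(\avg{V^{(k)}}_i-E_{i,k}\big)\big(\avg{H\circ V^{(k)}}_i-\avg{H}_i\avg{V^{(k)}}_i\big).
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:score}, $\partial A_{i,j}=A_{i,j}H_{i,j}/d$. For any $F$ independent of $\X$, the quotient rule therefore gives
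\begin{align*}
\partial\avg{F}_i=\frac1d\big(\avg{H\circ F}_i-\avg{H}_i\avg{F}_i\big).
\end{align*}
Now differentiate $\Loss=\frac12\sum_{i,k}(\avg{V^{(k)}}_i-E_{i,k})^2$.
\end{proof}

\section{Computing the Gradient in Almost Linear Time}\label{sec:fast}

After an overview in Section~\ref{sec:overview}, we approximate the exponential in Section~\ref{sec:taylor} and the averages in Section~\ref{sec:avg}. Section~\ref{sec:main} proves the main result. Throughout, the input is as in Definition~\ref{def:problem}, with $d=O(\log n)$ and $B=o(\sqrt{\log n})$. Thus $R=o(\log n)$ in~\eqref{eq:bound}.

\subsection{Technique Overview}\label{sec:overview}

Every matrix averaged in~\eqref{eq:grad} has entries of the form $u_iw_{i-j}v_j$. Such matrices are called \emph{rescaled Toeplitz} in~\cite{as25}, and all their row sums come from one convolution. Truncating the exponential series turns $A$ into a sum of $n^{o(1)}$ matrices of this form. Entrywise products preserve the form, so each vector of averages costs $n^{o(1)}$ convolutions. The gradient has only $d^4=O(\log^4n)$ coordinates, and we compute them one at a time.

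\subsection{Approximating the Exponential}\label{sec:taylor}

We first check that a Taylor polynomial is accurate enough and produces few monomials.

\begin{lemma}[Taylor truncation]\label{lem:taylor}
For every constant $c>0$ there is a positive integer $m=o(\log n)$ such that $P(z):=\sum_{r=0}^mz^r/r!$ satisfies
\begin{align*}
|P(z)-e^z|\le n^{-c}e^z\qquad\text{for all }|z|\le R.
\end{align*}
The number $N=\binom{d+m}{m}$ of monomials of degree at most $m$ in $d$ variables is $n^{o(1)}$.
\end{lemma}

\begin{proof}
Let $\lambda:=(\log n)/R$ and $m:=\lceil(c+2)\log n/\log\lambda\rceil$. Since $\lambda\to\infty$, we have $m=o(\log n)$. For $|z|\le R$,
\begin{align*}
|P(z)-e^z|\le\sum_{r>m}\frac{R^r}{r!}\le\lambda^{-m}e^{\lambda R}\le n^{-c-1}\le n^{-c}e^z,
\end{align*}
where the second step uses $\lambda^{r-m}\ge1$, the third uses the choices of $\lambda$ and $m$, and the last uses $R\le\log n$.

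For any fixed $\eta\in(0,1)$, the binomial theorem gives $N\eta^m\le(1+\eta)^{d+m}$. Hence
\begin{align*}
\log N\le\eta(d+m)+m\log(1/\eta)=\eta d+o(\log n).
\end{align*}
As $d=O(\log n)$ and $\eta$ is arbitrary, $\log N=o(\log n)$.
\end{proof}

\subsection{Approximating Softmax Averages}\label{sec:avg}

The next lemma is the algorithm's only subroutine.

\begin{lemma}[Fast averages]\label{lem:avg}
Let $\tau=1/\poly(n)$, and let $F_{i,j}=u_iw_{i-j}v_j$ for given short numbers $u_i,w_t,v_j$. In time $n^{1+o(1)}$ we can compute, for all $i\in[n]$, a short number within $\tau$ of $\avg{F}_i$.
\end{lemma}

\begin{proof}
Since $\|F\|_\infty\le\poly(n)$, there is a constant $c>0$ such that $\delta:=n^{-c}$ satisfies $\delta\le1/2$ and $8\delta\|F\|_\infty\le\tau$. Take $P,m,N$ from Lemma~\ref{lem:taylor}, and put $\wt A_{i,j}:=P(Z_{i,j})$, so that $|\wt A_{i,j}-A_{i,j}|\le\delta A_{i,j}$. We output
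\begin{align*}
f_i:=\frac{\sum_j\wt A_{i,j}F_{i,j}}{\sum_j\wt A_{i,j}},
\end{align*}
rounded to a short number with error at most $\tau/2$.

\emph{Error.} The denominator is at least $\frac12\sum_jA_{i,j}>0$. Since $\sum_jA_{i,j}(F_{i,j}-\avg{F}_i)=0$ and $|F_{i,j}-\avg{F}_i|\le2\|F\|_\infty$, we get
\begin{align*}
|f_i-\avg{F}_i|
=\frac{\big|\sum_j(\wt A_{i,j}-A_{i,j})(F_{i,j}-\avg{F}_i)\big|}{\sum_j\wt A_{i,j}}
\le4\delta\|F\|_\infty\le\tau/2.
\end{align*}

\emph{Running time.} For each offset $t$, expand the following polynomial in two row vectors $\xi,\zeta$ of $d$ variables each:
\begin{align*}
P(\xi W_t\zeta^\top/d)=\sum_{|\alpha|,|\beta|\le m}\kappa_{\alpha,\beta}(t)\,\xi^\alpha\zeta^\beta.
\end{align*}
Horner's rule does this in $m$ steps, each multiplying a polynomial with at most $N^2$ terms by one with at most $d^2$ terms. So all the numbers $\kappa_{\alpha,\beta}(t)$, $Q_i^\alpha$ and $K_j^\beta$ can be listed with $n^{1+o(1)}$ arithmetic operations. Substituting $\xi=Q_i$, $\zeta=K_j$ and $t=i-j$, and using~\eqref{eq:bound}, gives
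\begin{align*}
\sum_j\wt A_{i,j}F_{i,j}
=u_i\sum_{|\alpha|,|\beta|\le m}Q_i^\alpha\sum_{j}
\underbrace{\kappa_{\alpha,\beta}(i-j)\,w_{i-j}}_{\text{depends only on }i-j}\cdot
\underbrace{K_j^\beta\,v_j}_{\text{depends only on }j}.
\end{align*}
Thus $N^2=n^{o(1)}$ convolutions give all the numerators. The denominators are the case $u_i=w_t=v_j=1$.

Everything before the final divisions is computed exactly. If the inputs have $\ell=O(\log n)$ bits, then all intermediate values have magnitude at most $n^{O(m)}$ and a common denominator $m!\,(2^\ell d)^{O(m)}$. They therefore have $O(\log^2n)$ bits. Each arithmetic operation takes $\poly(\log n)$ time, and after clearing denominators each convolution takes $n\poly(\log n)$ time by Fact~\ref{fac:conv}. The total is $n^{1+o(1)}$.
\end{proof}

\subsection{The Main Result}\label{sec:main}

It remains to substitute the approximate averages into the closed form.

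\begin{theorem}[Main result; Theorem 5.7 of~\cite{chl24}]\label{thm:main}
For $d=O(\log n)$, $B=o(\sqrt{\log n})$ and any $\epsilon=1/\poly(n)$, a deterministic algorithm solves $\mathsf{ARAttLGC}(n,d,B,\epsilon)$ in time $n^{1+o(1)}$.
\end{theorem}

\begin{proof}
For every coordinate $(p,q,a,b)$ and every $k\in[d]$, the matrices $V^{(k)}$, $H$ and $H\circ V^{(k)}$ of Lemma~\ref{lem:grad} have the form $u_iw_{i-j}v_j$ with short factors. Let $M=\poly(n)$, with $M\ge1$, bound their entries and those of $E$ in absolute value. We may assume $\epsilon\le1$. Compute their averages by Lemma~\ref{lem:avg} with $\tau:=\epsilon/(21nM^2)$, and evaluate~\eqref{eq:grad} exactly on the results. There are at most $3d^5$ calls, so the time is $n^{1+o(1)}$.

Each summand of~\eqref{eq:grad} is the function $(\mu_1-E_{i,k})(\mu_3-\mu_1\mu_2)$ of three averages. The true and computed triples both lie in $[-2M,2M]^3$. On this cube the three partial derivatives are bounded in absolute value by $12M^2$, $6M^2$ and $3M$. Each summand thus has error at most $21M^2\tau$, and each coordinate of the gradient has error at most $\frac1d\cdot nd\cdot21M^2\tau=\epsilon$.
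\end{proof}

\begin{remark}[Dense position matrices]\label{rem:dense}
The promises in Definition~\ref{def:problem} were used only to supply a bound $R=o(\log n)$ on the scores. In particular, the assumptions on the $W_t$ can be replaced by a bound of $O(1)$ on their spectral norms, with no sparsity. In that case $|Z_{i,j}|=O(\|Q_i\|_2\|K_j\|_2/d)=O(B^2)$.
\end{remark}

\begin{remark}[Query and key weights]
The derivative of the loss with respect to $(X_1)_{p,a}$ is $\sum_{q,b}g_{(p,q),(a,b)}(X_2)_{q,b}$, and the formula for $X_2$ is symmetric. These sums multiply the error by at most $\poly(n)$, so the theorem holds for these gradients as well.
\end{remark}

\section{A Barrier to Low Rank Approximation}\label{sec:rank}

This section is not needed for Theorem~\ref{thm:main}. Lemma 5.2 of~\cite{chl24} asserts that $D^{-1}A$ is entrywise within $\epsilon/\poly(n)$ of a matrix of rank $n^{o(1)}$. Alman and Song~\cite{as25} point out that the score matrix can be an arbitrary Toeplitz matrix, so the usual construction of such an approximation does not apply. The simplest example of this kind rules the approximation out.

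\begin{proposition}[Full rank is necessary]\label{prop:rank}
For every $n\ge3$ there is an input to Definition~\ref{def:problem} with $d=B=1$ such that every matrix $T$ with $\|T-D^{-1}A\|_\infty\le n^{-2}$ has rank $n$.
\end{proposition}

\begin{proof}
Take $A_1=A_2=A_3=E={\bf 1}_n$, $X_1=X_2=Y=W_0=1$, and $W_t=0$ for $t\ne0$. Then
\begin{align*}
D^{-1}A=\frac{{\bf 1}_n{\bf 1}_n^\top+(e-1)I_n}{n+e-1}.
\end{align*}
Its least singular value is $(e-1)/(n+e-1)>1/n$. The spectral norm of $T-D^{-1}A$ is at most $n\cdot n^{-2}=1/n$, so $T$ is invertible.
\end{proof}

The example concerns the general matrices $W_t$ that the theorem allows. It does not apply to the particular rotations of~\cite{rope24}, which can be absorbed into the rows of $Q$ and $K$.

\section{Conclusion}\label{sec:conclusion}

The output of RoPE attention and the gradient of its loss are both built from softmax averages of matrices with entries $u_iw_{i-j}v_j$. When $d=O(\log n)$ and the scores are $o(\log n)$, a Taylor expansion reduces these averages to $n^{o(1)}$ convolutions. One lemma therefore gives almost linear time for both the forward and the backward computation.

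\end{document}
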